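# Every Finite Bounded Poset Is Realised by the Stable Networks of a Two-Player Hiders' Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that two moles enter an organisation, each seeking well-connected contacts while keeping her own degree low. Polevoy and Michalak model this as the hiders' game, and state that its pairwise Nash stable networks (PANS) form a lattice under edge inclusion. We determine exactly which orders occur. A finite poset is the order of all the PANS of a hiders' game if and only if it has a least and a greatest element, and two players with polynomially many non-players suffice. Thus every finite lattice occurs, and so does every finite bounded poset that is not a lattice.

For each fixed $k\ge2$, games with $k+1$ players similarly realise every finite bounded poset with at least two elements, as the order of their $k$-strong PANS other than the complete graph. Finally, we derive lower bounds that already hold for two players. Recognising a PANS is NP-complete, computing a join or a meet is NP-hard even when the PANS do form a lattice, and deciding whether they form one is $\Pi_2^p$-complete.

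## 1 Introduction

An informant is useful when she knows influential people, and safe when she knows few. Lobbyists, dissidents and industrial spies face the same trade-off. Following work on a single evader [1], Polevoy and Michalak [2] introduced a game among several such agents. The players link to one another and to passive non-players, and a player may also introduce two of her non-player neighbours to each other.

The central structural claim of [2], in its Theorems 1 and 2, is that the pairwise Nash stable networks form a lattice, and that so do the $k$-strong ones for each $k$. It comes with algorithms for joins and meets, whose stated running time is exponential in the number of non-players. One would like to strengthen both parts. Are the lattices of a special kind? Can we navigate them in polynomial time?

We answer both questions with one construction. Take any family of 0/1 vectors described by a nondeterministic circuit. For fixed $k$, we build a game of polynomial size with $k+1$ players whose $k$-strong stable networks are a copy of that family, together with two or three explicit trivial networks. The main difficulty is to exclude every other equilibrium, although we can choose only the original graph and one number per player.

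It follows that the existence of a least and a greatest PANS is the only general restriction on the order of the PANS. In particular, Theorems 1 and 2 of [2] do not hold as stated, and Appendix B locates the failing step. Our games use a specially designed original graph and players whose cost per link is close to the number of nodes.

Table 1 lists the results. Section 3 gives the construction, and Section 4 derives the characterisation and the lower bounds. Sections 5–7 discuss related work, practical consequences and limitations. Three proofs are deferred to Appendix A.

| Sec. | Contribution | Result |
|---|---|---|
| 3 | Realising any circuit-defined family by $k$-PANS, with $k+1$ players | Thm. 1 |
| 4.1 | The orders of PANS are exactly the finite bounded posets | Thm. 2, Prop. 1 |
| 4.2 | Hardness of recognition, joins, meets and the lattice property | Thm. 3, Prop. 2 |

*Table 1: The main results.*

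## 2 The Model

**2.1 The hiders' game:** We use the definitions of [2]. The nodes are the *players* $N=\{1,\dots,n\}$, where $n\ge2$, and a set $M$ of $m$ *non-players*. All the edges of the *original graph* $G_0$ lie inside $M$. A strategy of player $i$ specifies:

- the players to whom she requests a link, which is formed if both sides request it;
- a set $S_i\subseteq M$ to which she links unilaterally, in which case we say that she *holds* these nodes;
- pairs of non-players that she *introduces*, which become edges if she holds both ends.

The resulting graph is $G_0$ together with all these edges, and
$$u_i=\sum_{x\text{ adjacent to }i}\deg(x)-\alpha_i\deg(i),\qquad \alpha_i\ge0 .$$

**2.2 Solution concepts:** A profile is a *$k$-strong Nash equilibrium* if no coalition of at most $k$ players can deviate so that some member gains and no member loses. It is *pairwise stable* if adding a missing link between two players never benefits one of them without harming the other. A graph is a *$k$-PANS* if some profile with both properties results in it [2, Definitions 1 and 2]. A *PANS* is a 1-PANS. We order graphs by edge inclusion, and call a poset *bounded* if it has a least and a greatest element.

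A profile is *minimal* if removing any action changes the resulting graph. In such a profile, every request is reciprocated and every added edge inside $M$ has exactly one introducer. All the equilibria we exhibit are minimal, while our exclusion arguments cover all profiles. The results therefore hold whether or not one restricts attention to minimal profiles, as [2] does.

We write $K$ for the complete graph on $N\cup M$, and $K^-$ for $K$ without the links between players.

**2.3 Very cautious players:** Let $H$ be the complement of $G_0$ on $M$. An edge of $H$ is *present* if somebody creates it, and *missing* otherwise. Let $O_i$ be the set of edges of $H$ created by $i$ and by nobody else. These sets are pairwise disjoint.

The *deficit* of a node is its number of non-neighbours, $\delta(x)=n+m-1-\deg(x)$. The node is *full* if $\delta(x)=0$. We write $\delta(D)=\sum_{x\in D}\delta(x)$.

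Our games have $\alpha_i=n+m-1-\varepsilon_i$ with $0<\varepsilon_i<1$, so that
$$u_i=\sum_{x\text{ adjacent to }i}\bigl(\varepsilon_i-\delta(x)\bigr).\tag{1}$$
Full neighbours contribute positively, and all other neighbours negatively. We call $c_i=\delta(S_i)$ the *cost* of $i$. When no players are linked, $u_i=\varepsilon_i|S_i|-c_i$.

**Observation 1.** *With such coefficients, every Nash equilibrium satisfies the following.*

1. *An edge of $H$ is present if and only if its ends have a common holder.*
2. *For every $D\subseteq S_i$, the number of edges of $O_i$ between $D$ and $S_i\setminus D$ is at least $\delta(D)-\varepsilon_i|D|$. In particular, $c_i\le\varepsilon_i|S_i|$.*
3. *If two players are linked, then the resulting graph is $K$.*

*Proof.* A common holder gains 2 by introducing a missing edge, which gives part 1. By dropping $D$, player $i$ gains $\delta(D)-\varepsilon_i|D|$ and loses one for each edge of $O_i$ between $D$ and $S_i\setminus D$. This gives part 2.

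If $i$ is linked to a player $j$, then $j$ is full, since otherwise $i$ would drop $j$. So every other player is linked to $j$, and is full for the same reason. Everybody then holds $M$, and part 1 completes the graph. ∎

## 3 Realising Families of Networks

**3.1 The realisation theorem:** Throughout this section, fix $k\ge1$ and let $n=k+1$. Let $\Phi(y,z)$ be a Boolean circuit with $y\in\{0,1\}^r$, $r\ge1$, and put
$$\mathcal F=\{y:\Phi(y,z)=1\text{ for some }z\}.$$

**Theorem 1.** *For fixed $k$, one can construct from $\Phi$, in polynomial time, a hiders' game with $k+1$ players and rational coefficients that has the following properties. There are graphs $G^y$, computable in polynomial time from $y\in\{0,1\}^r$, such that*

1. *$G_0\subsetneq G^y\subsetneq K^-$, and $G^y\subseteq G^{y'}$ if and only if $y\le y'$ coordinatewise;*
2. *the $k$-PANS are exactly $G_0$, the graphs $G^y$ with $y\in\mathcal F$, the graph $K$ and, if $k\ge2$, the graph $K^-$.*

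The idea is that each player earns a fixed budget from a large pool of full nodes, and spends it on nodes that are not full. She keeps such a node only if dropping it would destroy enough of her own introductions. By the max-flow min-cut theorem, she must be able to route her cost to the pool along $O_i$. Since the sets $O_i$ are disjoint, an equilibrium contains an integral multicommodity flow, and such a flow can encode a circuit. Making the budgets exactly tight removes the unwanted equilibria.

**3.2 Coloured flows:** A *flow* in a simple graph directs some of the edges, each of which then carries one unit. A *coloured flow* also gives every unit a colour in $N$, so the net outflow of a node is a vector in $\mathbb Z^n$. Let $e_1,\dots,e_n$ be the unit vectors and $\mathbf 1$ their sum.

We will use a graph with distinguished nodes $t_j^i$, for $i\in N$ and $1\le j\le r$, called *switches*. A *setting* $\omega$ assigns either $ne_i$ or $\mathbf 1$ to each switch $t_j^i$, and $0$ to every other node. The setting $\omega^y$ assigns $\mathbf 1$ to $t_j^i$ exactly when $y_j=1$.

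**Lemma 1.** *One can construct in polynomial time a simple graph $J$ with $nr$ pairwise non-adjacent switches, and balances $b(v)\in\mathbb Z^n$ with entries of absolute value at most $|V(J)|$, such that:*

1. *$b(t_j^i)=-e_i$ and $\sum_v b(v)=-nr\mathbf 1$.*
2. *For a setting $\omega$, a coloured flow in $J$ with net outflows $b+\omega$ exists if and only if $\omega=\omega^y$ for some $y\in\mathcal F$.*
3. *Even if $\mathcal F$ is empty, there is an uncoloured flow with net outflow $n+\sum_i b_i(v)$ at each switch $v$, and $\sum_i b_i(v)$ at every other node $v$.*

We call $J$ the *board*. The proof is in Appendix A.

**3.3 The game:** We define $H$, which determines $G_0$. Start with the board, let $\Delta\ge1$ be its maximum degree, and put $\kappa=2^n(n+\Delta)$.

*Pumps.* To each board node $v$ we attach new neighbours, called *pumps*. Each pump $g$ has a colour and a sign $\tau(g)\in\{-1,0,1\}$. For each $i$, the node $v$ receives $|b_i(v)|$ pumps of colour $i$ and sign $\operatorname{sgn}b_i(v)$. It also receives $\kappa$ *idle* pumps of sign $0$. These have colour $i$ if $v=t_j^i$, and colour 1 if $v$ is not a switch. Thus all the pumps of $t_j^i$ have colour $i$. Pumps and switches together are called *gates*, and $\Gamma$ denotes the set of gates.

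*Loads and budgets.* Let $\rho_i$ be the number of pumps of colour $i$, and define
$$\lambda_1=\kappa+n(r+1),\qquad \beta_i=\rho_i\lambda_i+nr,\qquad \lambda_{i+1}=\lambda_i+\beta_i,\qquad \beta=\sum_{i\in N}\beta_i .$$

*Ports.* Each pump $g$ of colour $i$ receives $\lambda_i-\tau(g)$ new neighbours, called *ports* of colour $i$. By Lemma 1(1), there are exactly $\beta_i$ ports of colour $i$.

*The outside.* Add a clique $Z$ on $\beta+2$ nodes. Join each gate $g$ to $\zeta(g)$ nodes of $Z$, where $\zeta(g)=1$ for a switch and $\zeta(g)=\lambda_i-n+1$ for a pump of colour $i$. Use each node of $Z$ at most once, which is possible because $\sum_g\zeta(g)\le\beta$.

*The pool.* Let $\ell$ be the number of nodes created so far. Add a set $B$ of $\beta\ell+1$ nodes. The *pool* $A$ consists of $B$ and all the ports, and we make it a clique of $H$.

This completes $H$, whose size is polynomial for fixed $n$. Finally, set $\varepsilon_i=\beta_i/|B|$ and $\alpha_i=n+m-1-\varepsilon_i$. Since $m=|B|+\ell$, we have
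$$\varepsilon_i|B|\ge\beta_i,\qquad \varepsilon_i\ell<1,\qquad \varepsilon_i m<\beta_i+1.\tag{2}$$
The proof uses only (2), so Theorem 1 persists on an open set of coefficients.

*The graphs $G^y$.* In $G^y$, no players are linked and nobody holds a node of $Z$. A pump of colour $i$ is held by $i$ alone. The switch $t_j^i$ is held by $i$ alone if $y_j=0$, and by everybody if $y_j=1$. Everybody holds all the remaining non-players. The present edges of $H$ are exactly those of $H-Z$.

Each of these edges has a common holder, because two adjacent gates are always a switch $t_j^i$ and a pump of colour $i$. Part 1 of Theorem 1 is immediate.

*Extending flows.* We extend a flow in $J$ to $H-Z$ as follows. Each pump $g$ sends one unit to each of its ports and $\tau(g)$ units to its board node, so a pump of sign $-1$ receives one unit. In a coloured flow, all these units have the pump's colour. After the extension, a pump of colour $i$ emits $\lambda_i$, each port absorbs one unit, and the term $b(v)$ is cancelled at each board node.

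**3.4 Excluding other networks:** Let $U=\bigcup_iS_i$. We first use the tightness of the budgets.

**Lemma 2.** *In a Nash equilibrium without links between players, either $U=\emptyset$, or $A\cup Z\subseteq U$, or the resulting graph is $G^y$ for some $y\in\mathcal F$.*

*Proof.* By Observation 1(2), inequality (2) and integrality, $c_i\le\beta_i$ for every $i$.

For $x\in U$, let $h(x)$ be its number of holders and $\mu(x)$ its number of missing edges of $H$. Then $h(x)+\delta(x)=n+\mu(x)$. Let $F$ be the set of nodes of $U$ that are not full. For $x\in F$, both $h(x)$ and $\delta(x)$ are positive, so
$$h(x)\delta(x)\ge n-1+\mu(x),$$
with equality only if $h(x)=1$ or $\delta(x)=1$. Let $\operatorname{cut}(U)$ count the edges of $H$ with exactly one end in $U$. All of these are missing, and therefore
$$\beta\ge\sum_i c_i=\sum_{x\in F}h(x)\delta(x)\ge(n-1)|F|+\sum_{x\in U}\mu(x)\ge(n-1)|F|+\operatorname{cut}(U).\tag{3}$$

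The cliques $A$ and $Z$ have at least $\beta+2$ nodes each, so by (3) each is either contained in $U$ or disjoint from it. If $A\cap U=\emptyset$, then $c_i\le\varepsilon_i\ell<1$ for every $i$. Hence $\operatorname{cut}(U)=0$, and $U=\emptyset$ because $H$ is connected. It remains to treat the case $A\subseteq U$ and $Z\cap U=\emptyset$.

*Step 1: every inequality is tight.* Let $\phi$ be the extension of the flow of Lemma 1(3). Each gate $g$ emits $n-1+\zeta(g)$, the ports absorb $\beta$ in total, and flow is conserved elsewhere. Let $\eta$ be the number of edges on which $\phi$ enters $U$. None of them meets $Z$, so
$$\beta\le\eta+\sum_{g\in\Gamma\cap U}\bigl(n-1+\zeta(g)\bigr)\le(n-1)|\Gamma\cap U|+\operatorname{cut}(U).\tag{4}$$
Every gate misses its edges to $Z$, so $\Gamma\cap U\subseteq F$. Thus equality holds throughout (3) and (4), which gives:

- (a) $c_i=\beta_i$ for all $i$;
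- (b) every node of $U$ other than a gate is full;
- (c) no edge of $H$ inside $U$ is missing;
- (d) every gate in $U$ has one holder or deficit one;
- (e) every edge of $H-Z$ with exactly one end in $U$ carries a unit of $\phi$.

The ports are full by (b), so all the pumps lie in $U$. The edge between a board node and an idle pump carries no flow, so all the board nodes lie in $U$ by (e). Hence $U=M\setminus Z$.

*Step 2: the holders of the gates.* A pump has deficit at least $\zeta(g)\ge2$. By (c) and (d), a pump of colour $i$ therefore has a single holder and deficit $\lambda_i$.

We show by downward induction on $i$ that this holder is $i$. A player $i'<i$ cannot afford the pump, because $\beta_{i'}<\lambda_i$. A player $i'>i$ already holds all the pumps of her own colour, which leaves her only $nr<\lambda_i$.

The edges between $t_j^i$ and its pumps are present by (c), so $i$ holds $t_j^i$. By (d), either she is its only holder and its deficit is $n$, or everybody holds it and its deficit is 1. The vectors of costs that the switches impose on the players thus form a setting $\omega$.

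*Step 3: extracting a coloured flow.* Let $D\subseteq S_i\setminus A$. Then $\varepsilon_i|D|<1$, so Observation 1(2) and integrality give at least $\delta(D)$ edges of $O_i$ between $D$ and $S_i\setminus D$. By the integral max-flow min-cut theorem, there is a flow on $O_i$ into $A$ in which every $x\in S_i\setminus A$ emits $\delta(x)$. Give this flow colour $i$. The sets $O_i$ are disjoint, so together these flows form a coloured flow.

By (a) and (b), it delivers $\beta$ units to $A$. Exactly $\beta$ edges of $H$ leave $A$, so every pump sends a unit to each of its ports. A pump $g$ of colour $i$ meets only flow of colour $i$ and emits $\lambda_i$, so it sends exactly $\tau(g)$ units to its board node.

The restriction of the flow to $J$ therefore has net outflows $b+\omega$. Lemma 1(2) gives $\omega=\omega^y$ with $y\in\mathcal F$, and the graph is $G^y$. ∎

Next, we show that once the players hold both cliques, they hold everything.

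**Lemma 3.** *A $k$-strong Nash equilibrium with $A\cup Z\subseteq U$ and without links between players results in $K^-$.*

*Proof.* In each deviation below, at most $n-1=k$ players keep their actions, hold some additional nodes, and introduce all the pairs they hold. No degree decreases.

We claim that no node $v\in M\setminus U$ has a set $X\subseteq U$ of at least $\kappa$ neighbours in $H$ such that

- $v$ has at most $\Delta$ other neighbours in $H$, and
- for each $x\in X$, the only neighbour of $x$ in $H$ outside $U$ is $v$.

Suppose otherwise. Put $q_i=|X\cap S_i|$, and rename the players so that $q_1\le\dots\le q_n$. Some $p$ satisfies
$$q_p\ge n+\Delta+q_1+\dots+q_{p-1}.$$
Indeed, if none did, induction would give $\sum_iq_i<(2^n-1)(n+\Delta)<|X|$, whereas the sets $S_i$ cover $X$.

If $p\ge2$, let the players $p,\dots,n$ hold $v$. Its deficit becomes at most
$$(p-1)+\Delta+q_1+\dots+q_{p-1}\le q_p.$$
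Each member $i$ has $q_i\ge q_p$ old neighbours that gain an edge to $v$. By (1), she gains at least $\varepsilon_i$.

If $p=1$, let the players $2,\dots,n$ hold $v$ and all of $X\cap S_1$. Everybody now holds each $x\in X\cap S_1$. Every neighbour of $x$ in $H$ is held either by a member, who introduces it to $x$, or by player 1, in which case the edge was already present. So $x$ becomes full. The deficit of $v$ becomes at most $1+\Delta\le q_1$, and again every member gains. This proves the claim.

Apply the claim first to a pump, taking for $X$ its neighbours in $A\cup Z$. This shows that all the pumps lie in $U$. Then apply it to a board node, taking for $X$ its pumps. We conclude that $U=M$.

Finally, suppose that some players do not hold a node $x\in M$. There are at most $n-1$ of them. If they all hold $x$, it becomes full by the argument used for $p=1$, and they all gain. Hence $S_i=M$ for every $i$, and the graph is $K^-$. ∎

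**3.5 Stability of the prescribed networks:** We now use the coloured flow as a certificate that no coalition can reduce its total cost.

**Lemma 4.** *If $y\in\mathcal F$, then $G^y$ is a $k$-PANS.*

*Proof.* Let $\psi$ be the extension of a coloured flow with net outflows $b+\omega^y$. In $\psi$, each node $x\notin A\cup Z$ emits $\delta(x)$ units in the colour of each of its holders in $G^y$. Both ends of an edge carrying colour $i$ are held by $i$.

Choose a minimal profile for $G^y$ in which $i$ introduces the edges carrying colour $i$, and all the edges between $B$ and the ports of colour $i$. Assign each remaining edge of $H-Z$ to any one common holder. Then $c_i=\rho_i\lambda_i+nr=\beta_i$, so (2) gives
$$u_i\ge\varepsilon_i|S_i\setminus B|\ge0.\tag{5}$$
A new link between two players harms both, since neither becomes full. The profile is thus pairwise stable.

Consider a deviation of a coalition $T\subsetneq N$ in which no member loses. We show that no member gains. Primes denote values after the deviation.

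A non-member remains unlinked to all the players, so no player is full. Removing all the links between members therefore lowers no utility, and we may assume that there are none. From $u_i'\ge0$ and (2), we obtain $c_i'\le\beta_i$ for $i\in T$.

Let $W=\bigcup_{i\in T}S_i'$. Suppose that $W$ contains $a\ge1$ nodes of $Z$. Each of them misses a non-member and the $|Z|-a$ other nodes of $Z$. Together they cost at least $a(1+|Z|-a)\ge|Z|>\beta$, which is impossible. So $W\cap Z=\emptyset$, and the gates still miss their edges to $Z$.

*Case 1: $W\cap B=\emptyset$.* For each member, $c_i'\le\varepsilon_i\ell<1$, so she holds no gate. Hence $S_i'\subseteq S_i\setminus B$, and $u_i'\le u_i$ by (5).

*Case 2: there is a node $x_0\in W\cap B$.* Let $h(x)$ and $h'(x)$ now count the *members* who hold $x$ before and after the deviation. Keep the units of $\psi$ whose colours lie in $T$, and send them on from the ports to $x_0$. This flow uses only edges introduced by members. Each node $x\ne x_0$ emits $h(x)\delta(x)$, and $x_0$ absorbs $\sum_{i\in T}\beta_i$.

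For $x\in W$, let $\nu(x)$ count the edges of this flow that join $x$ to $M\setminus W$. Then
$$\sum_{i\in T}\beta_i\le\sum_{x\in W}\bigl(h(x)\delta(x)+\nu(x)\bigr).\tag{6}$$
All the edges counted by $\nu(x)$ disappear in the deviation. Suppressing the argument $x$, we have $\delta'\ge\delta+h-h'+\nu$. Since $h'\ge1$, it follows that
$$h'\delta'\ge h\delta+\nu+(h'-h)(\delta-h').\tag{7}$$

The last product is nonnegative, and it is positive if $h'>h$. Indeed, if everybody held $x$, then $h'\le h$ and $\delta\le1\le h'$. Otherwise $x$ had a single holder, and $h\le1\le h'<n\le\delta$.

Summing (7) over $W$ and using (6) gives $\sum_{i\in T}c_i'\ge\sum_{i\in T}\beta_i$. Equality must hold, so $c_i'=c_i$ for each member and $h'\le h$ everywhere. The first fact and $u_i'\ge u_i$ give $|S_i'|\ge|S_i|$. The second gives $\sum_{i\in T}|S_i'|\le\sum_{i\in T}|S_i|$. So every member's utility is unchanged. ∎

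*Proof of Theorem 1.* By Observation 1(3) and Lemmas 2–4, it remains to examine $G_0$, $K^-$ and $K$. We use minimal profiles.

In $K$, each player has the largest utility that (1) allows, so $K$ is stable.

A coalition of at most $n-1$ players deviating from $G_0$ leaves some player isolated. No node becomes full, so nobody gains. A single link between players does not make its ends full either. Thus $G_0$ is stable.

Such a coalition deviating from $K^-$ makes no player full, so no member obtains more than her current utility $\varepsilon_im$. Adding one link to $K^-$ benefits both ends if $n=2$, and harms both if $n\ge3$. Thus $K^-$ is a $k$-PANS exactly when $k\ge2$. ∎

## 4 Full Characterisation and Complexity

**4.1 The possible orders:** The extremal PANS are described in [2, Propositions 5–7]. Those arguments pass through the lattice algorithms, so Appendix A gives an independent proof of the part we need.

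**Proposition 1.** *Every hiders' game has a least and a greatest PANS.*

This is the only restriction on the order.

**Theorem 2.**

1. *A finite poset $P$ is isomorphic to the poset of all the PANS of some hiders' game if and only if it is bounded. Two players and $|P|^{O(1)}$ non-players suffice.*
2. *For each $k\ge2$, every finite bounded poset with at least two elements is isomorphic to the poset of the $k$-PANS other than $K$ of some game with $k+1$ players.*

*Proof.* Necessity in part 1 is Proposition 1. If $|P|=1$, take $n=2$, $m=0$ and $\alpha_1=\alpha_2=2$.

Otherwise, represent each $p\in P$ by the indicator vector of $\{q:q\le p\}$. This embeds $P$ in $\{0,1\}^P$ as an ordered set. Let $\mathcal F$ consist of the vectors of all the elements except the least and the greatest. It has a circuit of size $O(|P|^2)$, and we apply Theorem 1. The least element is represented by $G_0$. The greatest is represented by $K$ if $k=1$, and by $K^-$ if $k\ge2$. ∎

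**Example 1.** Let $\mathcal F=\{1000,0100,1110,1101\}$. For $k=1$, we obtain a two-player game with exactly six PANS. Both $G^{1110}$ and $G^{1101}$ are minimal stable upper bounds of $G^{1000}$ and $G^{0100}$, so the latter two have no join. The same holds for every $k$.

**4.2 Computational lower bounds:** The factor $2^m$ in [2, Proposition 1] comes from enumerating the sets of non-players that a player might hold. That search can be done efficiently, as we prove in Appendix A. In this subsection, all the coefficients are rational.

**Proposition 2.** *In every hiders' game, a best response can be computed in polynomial time. Hence one can check in polynomial time whether a given profile is a pairwise stable Nash equilibrium.*

Nevertheless, the questions about stable *graphs* are hard.

**Theorem 3.** *Fix $k\ge1$. For games with $k+1$ players:*

1. *Deciding whether a given graph is a $k$-PANS is NP-hard.*
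2. *Deciding whether there is a $k$-PANS other than $G_0$, $K^-$ and $K$ is NP-hard.*
3. *Computing the join, or the meet, of two given $k$-PANS is NP-hard, even under the promise that the $k$-PANS form a lattice.*
4. *Deciding whether the $k$-PANS form a lattice is $\Pi_2^p$-hard.*

*For $k=1$, problems 1 and 2 are NP-complete, and problem 4 is $\Pi_2^p$-complete.*

*Proof.* Each reduction applies Theorem 1. Let $\chi(z)$ be a Boolean formula. For parts 1 and 2, take $r=1$ and $\Phi=y_1\wedge\chi(z)$. Then $\mathcal F=\{1\}$ if $\chi$ is satisfiable, and $\mathcal F=\emptyset$ otherwise.

For part 3, take $r=2$ and $\Phi=(y_1\ne y_2)\vee\chi(z)$. Then $\mathcal F$ is either $\{0,1\}^2$ or $\{10,01\}$, and in both cases the $k$-PANS form a lattice. The join of $G^{10}$ and $G^{01}$ is $G^{11}$ exactly when $\chi$ is satisfiable. Likewise, their meet is $G^{00}$ exactly when $\chi$ is satisfiable.

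For part 4, we reduce from deciding whether $\forall x\,\exists z\,\chi(x,z)$, which is $\Pi_2^p$-complete [3]. Write $\bar x$ for the bitwise complement of $x$. Let $\mathcal F$ contain $(x,\bar x,w)$ for every $x$ and each of the four vectors $w$ of Example 1. Let it also contain $(x,\bar x,1100)$ whenever $\chi(x,z)$ holds for some $z$.

Vectors with different $x$ are incomparable. If the fifth vector is absent for some $x$, then a join is missing, as in Example 1. If it is present for every $x$, then every two stable graphs have a join. A finite poset with a least element and all binary joins is a lattice.

For $k=1$, a profile certifies that its graph is a PANS, by Proposition 2. This puts problems 1 and 2 in NP. A finite bounded poset fails to be a lattice exactly when it has elements $a,a'\le d,d'$ and no element $c$ with $a,a'\le c\le d,d'$. By Propositions 1 and 2, this is a $\Sigma_2^p$ condition: there exist four equilibria such that no equilibrium lies between them in this sense. ∎

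## 5 Related Work

**5.1 Network formation:** The game, the effect of a player's exclusive introductions on her incentives, and the descriptions of the extremal networks are due to Polevoy and Michalak [2], the closest earlier work. The stability notions go back to Jackson and Wolinsky [4]; see also Bloch and Jackson [5]. The equilibria of a supermodular game form a lattice [6]. Under complementarity assumptions, Hellmann [7] proves that pairwise stable networks exist, and Sadler and Golub [8] obtain extremal stable graphs. Theorem 2 shows that in the hiders' game the extremal elements come with no further order structure.

**5.2 Universality:** Blair [9] proved that every finite distributive lattice is a lattice of stable matchings. With path-independent choice functions, En and Faenza [10] realise all finite lattices and prove a related hardness result, and Danilov [11] realises all complete lattices. Datta [12] proves an algebraic universality theorem for totally mixed Nash equilibria. Our question follows this tradition. In those constructions the preferences are designed, whereas here the utility function is fixed up to one coefficient per player.

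**5.3 Flows and complexity:** Even, Itai and Shamir [13] showed that integral two-commodity flow is NP-complete, even in undirected graphs. Encoding Boolean constraints by such flows is their idea, and Lemma 1 is a version of it with the exact control of terminals that we need. Proposition 2 uses the standard minimum-cut formulation of Picard and Ratliff [14]. In the network creation game of Fabrikant et al. [15], best responses are already NP-hard. Here they are easy, and the difficulty lies in attributing edges to players.

## 6 Summary & Policy Recommendations

The PANS of a hiders' game have a least and a greatest element, and can be ordered arbitrarily in between, even with two players.

**6.1 For the players:** The greatest PANS, which [2] recommends, exists and is easy to compute. Merging two stable arrangements is less reliable. A least stable network containing both may not exist, and when it exists it may be NP-hard to find.

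**6.2 For the observer:** An observer may know the original graph, the current graph, the players and their coefficients. Deciding whether the current graph is a PANS is then still NP-complete. If she also knows the profile, and in particular who introduced whom, she can test that profile in polynomial time. Records of introductions are therefore worth collecting.

## 7 Discussion & Future Work

Our lower bounds are worst-case statements. They use many non-players, a designed original graph, and coefficients within 1 of the largest possible degree. They do not determine which orders occur when there are no non-players.

For $k\ge2$, Theorem 2 is a realisation result with one extra top element, and we have not proved a converse. It would be interesting to characterise these orders exactly, and to learn which nested sequences of $k$-PANS, for $k=1,2,\dots$, a single game can have.

Finally, the construction relies on the rule of [2] that an introduction lasts only while its introducer holds both ends. A model in which any common neighbour sustains the edge would need a different analysis.

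## Appendix A. Omitted Proofs

*Proof of Lemma 1.* We first express $\Phi$ by equations, each saying that a sum of distinct 0/1 variables equals 1. Write the circuit using NAND operations. Give each input and each computed bit $a$ a companion $\bar a$, with $a+\bar a=1$. For $c=\mathrm{NAND}(a,a')$, take four new variables and require
$$\pi_{00}+\pi_{01}+\pi_{10}+\pi_{11}=1,\quad \bar a+\pi_{10}+\pi_{11}=1,\quad \bar a'+\pi_{01}+\pi_{11}=1,\quad c+\pi_{11}=1 .$$
Also require the output bit to equal 1. The projection of the solutions to $y$ is $\mathcal F$.

Give each variable $x$ a *slot* $(x,C)$ for every equation $C$ containing it, and give each $y_j$ an extra slot $(y_j,*)$. Order the slots of each variable cyclically, and let $o^+$ denote the slot following $o$. Let $\lvert C\rvert$ be the number of variables in $C$. The following table defines $J$, listing each edge once.

| Node | One for each | Joined to | Balance |
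|---|---|---|---|
| $v_o^i$ | slot $o$ and $i\in\{1,2\}$ | | $-e_1-e_2$ |
| $w_o^1$ | slot $o$ | $v_o^1,\ v_o^2$ | $e_1$ |
| $w_o^2$ | slot $o$ | $v_o^2,\ v_{o^+}^1$ | $e_2$ |
| $f_C^i$ | equation $C$ and $i\in\{1,2\}$ | $v^i_{(x,C)}$ for all $x$ in $C$ | $(\lvert C\rvert-1)e_i+e_{3-i}$ |
| $t_j^i$ | $j\le r$ and $i\in N$ | $v^i_{(y_j,*)}$, if $i\le2$ | $-e_i$ |
| $d_j^{ii'}$ | $j\le r$ and pair $\{i,i'\}\ne\{1,2\}$ | $t_j^i,\ t_j^{i'}$ | $-e_i-e_{i'}$ |

*Part 1.* The four nodes of a slot have total balance $-e_1-e_2$. For the slots of an equation $C$, the nodes $f_C^1$ and $f_C^2$ cancel this. For each $j$, the extra slot and the $d$-nodes contribute $-(n-1)\mathbf 1$, and the switches contribute $-\mathbf 1$. The total is $-nr\mathbf 1$.

*Part 2.* Consider a coloured flow with net outflows $b+\omega$. A switch $t_j^i$ has degree $n-1$ and emits either $(n-1)e_i$ or $\mathbf 1-e_i$. A node $f_C^i$ also emits as many units as it has edges. So all the edges at these nodes are directed outwards. A node $w_o^i$ has degree 2 and emits $e_i$, so it sends colour $i$ along one edge and leaves the other unused.

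Each $v$-node therefore receives exactly one unit of colour 1 and one of colour 2. One of these, its *feed*, comes from an $f$-node or a switch, and the other comes from a $w$-node. Thus $w_o^i$ sends its unit to a neighbour exactly when that neighbour's feed has colour $3-i$. The two neighbours of a $w$-node consequently have feeds of different colours, and the feeds alternate around the cycle of each variable.

Give a variable the value 0 if each of its nodes $v_o^i$ is fed colour $i$, and the value 1 if each is fed colour $3-i$. Since $f_C^1$ emits exactly one unit of colour 2, every equation $C$ holds.

Now fix $j$ and a pair $\{i,i'\}$. The switches $t_j^i$ and $t_j^{i'}$ each send one unit to $d_j^{ii'}$ or, for the pair $\{1,2\}$, to the extra slot. These two units have colours $i$ and $i'$, in some order. A switch $t_j^i$ set to $ne_i$ sends only colour $i$, while one set to $\mathbf 1$ never sends colour $i$. Hence either all the switches with index $j$ are set to $\mathbf 1$, or none is. The feeds of the extra slot show that the former happens exactly when $y_j=1$. So $\omega=\omega^y$ with $y\in\mathcal F$.

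Conversely, take a solution of the equations and colour the feeds according to its values. For a variable of value 0, direct $w_o^1\to v_o^2$ and $w_o^2\to v_{o^+}^1$. For a variable of value 1, direct $w_o^i\to v_o^i$. Let $t_j^i$ send to $d_j^{ii'}$ colour $i$ if $y_j=0$, and colour $i'$ if $y_j=1$. This flow has net outflows $b+\omega^y$.

*Part 3.* Direct all the edges at $f$-nodes and switches outwards, and direct $w_o^i\to v_o^i$. Every $v$-node and every $d$-node receives two units, as required. ∎

*Proof of Proposition 1.* Assume $\alpha_1\le\dots\le\alpha_n$. We check stability in minimal profiles, where no unilateral deviation creates a link between players.

*The greatest PANS.* As in [2], let $p$ be the largest $i$ with $\alpha_i\le m+i-1$, or $0$ if there is none. Let $G^+$ be the clique on $\{1,\dots,p\}\cup M$ with the other players isolated, or $G_0$ if $p=0$.

In a Nash equilibrium, let $i$ be the last non-isolated player, if there is one. Her utility is nonnegative, so she has a neighbour of degree at least $\alpha_i$. All degrees are at most $m+i-1$, so $i\le p$. Thus every PANS is contained in $G^+$.

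In $G^+$, a deviating player $i\le p$ obtains at most $m+p-1$ neighbours, each worth at most $m+p-1-\alpha_i\ge0$. She already attains this bound. A player $i>p$ can obtain, alone or through one agreed link, only neighbours of degree at most $m+i-1<\alpha_i$. So $G^+$ is a PANS.

*The least PANS.* If $1\le m\le\alpha_1$, then a unilateral deviation from $G_0$, or one agreed link, yields only neighbours of degree at most $m$. So $G_0$ is a PANS, and it is the least one.

Otherwise, $m=0$ or $\alpha_1<m$. In every equilibrium, player 1 then holds $M$ and $M$ is a clique, since she can raise the degree of every non-player to at least $m$. Start with just these edges, and apply the following rules while possible:

- add a missing edge between a player $i$ and $x\in M$ if $\deg(x)+1>\alpha_i$;
- add a missing link between players $i$ and $j$ if $\deg(j)+1\ge\alpha_i$ and $\deg(i)+1\ge\alpha_j$, with at least one inequality strict.

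These conditions persist when degrees increase, so by induction every PANS contains every added edge.

In the final graph, every neighbour of a player $i$ has degree at least $\alpha_i$. She cannot increase that degree, because $M$ is already a clique. Any new non-player neighbour would have degree at most $\alpha_i$, and no pair violates pairwise stability. So the final graph is a PANS, and it is the least one. ∎

*Proof of Proposition 2.* Fix the strategies of the other players, and let $G'$ be the graph that results when $i$ does nothing. Accepting the request of a player $j$ is worth $\deg_{G'}(j)+1-\alpha_i$, independently of her other choices.

Let $H'$ be the complement of $G'$ on $M$. If $i$ holds $S$, it is optimal for her to introduce all the pairs in $S$, which yields
$$\sum_{x\in S}\bigl(\deg_{G'}(x)+\deg_{H'}(x)+1-\alpha_i\bigr)-\operatorname{cut}_{H'}(S).$$
A linear function minus a cut function is maximised by one minimum-cut computation [14]. Pairwise stability is checked directly for each pair of players. ∎

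## Appendix B. Non-Applicable Proofs

The proof of [2, Theorem 1] infers from complementarity that nobody gains by deleting edges from the union of two stable graphs. Utilities are indeed complementary with respect to a fixed set of edges. However, the set of edges that disappears when a player drops a non-player depends on the profile, since it includes the edges that she alone introduces. Such an edge deters one player from leaving, but it cannot deter two. Two equilibria may use it to deter different players, and then their union cannot preserve both incentives.

This happens in Example 1. The union of $G^{1000}$ and $G^{0100}$ is $G^{1100}$, which satisfies part 1 of Observation 1. The proof of Lemma 2 uses only parts 1 and 2 of that observation, and $1100\notin\mathcal F$. Hence part 2 fails in every profile resulting in this union, so some player gains by dropping a set of non-players.
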